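\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\te}{\widetilde{\epsilon}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{A Short Proof of the Asymptotic Breakdown Bound for Minimum S-Divergence Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The S-divergences contain both the power divergences and the density power divergences, and their minimizers form a large class of robust estimators. Roy, Sarkar, Ghosh and Basu (2023) gave a lower bound for the asymptotic breakdown point of these estimators in a general parametric model. We prove their theorem in about one page, from the monotonicity of the objective function, one pointwise estimate and H\"older's inequality. The argument also shows that two of the four assumptions can be dropped, except in the logarithmic limiting case of the divergence. In that case the original assumptions turn out to be incompatible. We show that their obvious relaxation makes the theorem false, and we prove a version that applies to standard models.
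\end{abstract}

\section{Introduction}

A parametric model can be fitted by minimizing a divergence between the model density and the density of the data, and the choice of divergence determines how well the fit resists outliers. Two standard choices are the power divergences of \citet{cressie} and the density power divergences of \citet{basu}. Both belong to the S-divergence family of \citet{ghosh2017}.

Resistance to a substantial fraction of outliers is measured by the breakdown point \citep{hampel}. For the Hellinger distance, lower bounds go back to \citet{tamura} and \citet{simpson}. More general disparities were treated by \citet{lindsay} and \citet{park}, and the S-divergences in location models by \citet{ghosh2017}. \citet[Theorem~3.1]{roy} then gave a bound for the S-divergences in an arbitrary parametric model, under four assumptions. \citet{jana} carried the density power divergence case over to non-homogeneous data, keeping analogues of all four. \citet{roy2026} obtained a bound for the generalized alpha-beta divergences under similar conditions. We have not examined the proofs in these two extensions, and our comparisons refer to the proof in \citet{roy}.

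That proof follows \citet{park}. It finds the asymptotic value of the contaminated divergence twice, once along a sequence of parameters that breaks down and once at the true parameter. Each computation has its own partition of the sample space, and the pieces are handled by two convergence lemmas. Our starting point is that only an inequality is needed at the true parameter. After the term that does not involve the parameter is cancelled, this inequality follows by discarding the contamination. Our contributions are the following.
\begin{enumerate}
\item We prove the theorem of \citet{roy}, under its original assumptions and over its whole range of tuning parameters, with no partition of the sample space and no auxiliary lemma. The entire proof is Appendix~\ref{app:main}.
\item Outside the logarithmic case, we remove both the assumption that the contamination is asymptotically singular to the model and the assumption of uniform integral bounds.
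\item In the logarithmic case, we show that those two assumptions contradict each other. We give a counterexample to the obvious repair, and prove a different repair by the same short argument.
\end{enumerate}

Several ingredients are old. Comparison with the true parameter is common to the earlier proofs. Discarding the contamination there, and using subadditivity at the other end, is the way \citet{simpson} handles the Hellinger affinity. Our pointwise estimate is an elementary splitting inequality in the spirit of \citet{brezis}. In the logarithmic case we mix one argument of the divergence into the other, a device familiar from \citet{lin}.

Section~\ref{sec:def} fixes the notation and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} contains two applications and the counterexample, and Section~\ref{sec:conclusion} concludes. The results of Section~\ref{sec:theory} are proved in the Appendix.

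\section{Preliminary definitions}\label{sec:def}

\subsection{Minimum S-divergence functional}

Fix $\alpha\in[0,1]$ and $\lambda\in\R$, and put
\[
A=1+\lambda(1-\alpha),\qquad B=\alpha-\lambda(1-\alpha),\qquad p=A+B=1+\alpha\in[1,2].
\]
We always assume $A\ge0$ and $B>0$, which is the range of the theorem. Integrals are taken with respect to a common dominating measure. As in \citet{roy}, each density under consideration lies in $L^p$. We write $M_f=\int f^p$ and $\norm{f}=M_f^{1/p}$.

For a density $f$ and a nonnegative $h\in L^p$, the S-divergence is
\begin{equation}\label{eq:S}
S(h,f)=J(h,f)+\frac{M_h}{B},\qquad
J(h,f)=\begin{cases}
\dfrac{M_f}{A}-\dfrac{p}{AB}\displaystyle\int f^Bh^A & \text{if } A>0,\\[3mm]
\displaystyle\int_{\{f>0\}} f^p\ln\frac fh-\dfrac{M_f}{p} & \text{if } A=0.
\end{cases}
\end{equation}
It takes values in $[0,\infty]$, by Young's inequality if $A>0$ and by $f^p\ln(f/h)\ge(f^p-h^p)/p$ if $A=0$. Two facts can be read off from \eqref{eq:S}. First, \emph{$J(h,f)$ is nonincreasing in $h$}. Second, $J(tf,f)=q(t)M_f$ for $t>0$, where $q$ is the strictly decreasing function
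\[
q(t)=\frac1A-\frac{p\,t^A}{AB}\quad\text{if } A>0,\qquad
q(t)=\ln\frac1t-\frac1p\quad\text{if } A=0.
\]

Let $\{f_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\R^d$, be the model. At a distribution $H$ with density $h$, the minimum S-divergence (MSD) functional $T_s(H)$ is a minimizer of $\theta\mapsto S(h,f_\theta)$, or equivalently of $\theta\mapsto J(h,f_\theta)$. The definition presupposes that a minimizer exists. If there are several, any of them may be chosen.

\subsection{Breakdown point}

Let $G$ be the true distribution and let $K_1,K_2,\dots$ be contaminating distributions, with densities $g$ and $k_1,k_2,\dots$. Put $G_{\eps,m}=(1-\eps)G+\eps K_m$, and let $\partial\Theta$ be the boundary of $\Theta$ in $[-\infty,\infty]^d$. The functional \emph{breaks down at level $\eps$} if a subsequence of $T_s(G_{\eps,m})$ converges to a point of $\partial\Theta$. Its \emph{asymptotic breakdown point} is the supremum of the levels $\eps\in[0,1/2]$ at which no contaminating sequence causes breakdown \citep[Eq.~(2.9)]{roy}. As in that paper, each result concerns the contaminating sequences that satisfy its assumptions. To prove a lower bound $\te$, it is therefore enough to fix one such sequence and exclude breakdown at every $\eps<\te$.

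\section{Breakdown point under general model setups}\label{sec:theory}

Call a sequence in $\Theta$ a \emph{boundary sequence} if it converges to a point of $\partial\Theta$. The assumptions of \citet{roy}, with their labels, are the following.

\begin{itemize}
\item[(BP1)] $\int\min\{f_\theta,k_m\}\to0$, uniformly for $\theta$ in each compact subset of $\Theta\setminus\partial\Theta$.
\item[(BP2)] $\int\min\{g,f_{\theta_m}\}\to0$ for every boundary sequence $(\theta_m)$.
\item[(BP3)] There is $\te\in(0,1/2]$ such that, for every $\eps\in[0,\te)$ and every boundary sequence $(\theta_m)$,
\[
\liminf_{m\to\infty}S(\eps k_m,f_{\theta_m})>\limsup_{m\to\infty}\frac{\eps^p}{B}M_{k_m}+q(1-\eps)M_g.
\]
\item[(BP4)] If $A>0$, then $\limsup_m\int k_m^p$ and $\sup_\theta\int f_\theta^p$ are finite. If $A=0$, the same holds with exponent $p+\delta$ for some $\delta>0$, and moreover
\begin{equation}\label{eq:log}
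\sup_\theta\Big|\int f_\theta\ln g\Big|<\infty,\qquad
\sup_\theta\sup_m\Big|\int f_\theta^p\ln k_m\Big|<\infty.
\end{equation}
\end{itemize}

\begin{theorem}[{\citealp[Theorem~3.1]{roy}}]\label{thm:main}
Let $g=f_{\theta^g}$ with $\theta^g\in\Theta\setminus\partial\Theta$, and assume (BP1)--(BP4). Then the asymptotic breakdown point of the MSD functional is at least $\min\{1/2,\te\}=\te$.
\end{theorem}

For $A>0$ the proof is a single chain. If $h_m$ is the contaminated density and the minimizers $\theta_m$ tend to the boundary, then
\[
J(\eps k_m,f_{\theta_m})-o(1)\;\le\;J(h_m,f_{\theta_m})\;\le\;J(h_m,g)\;\le\;J((1-\eps)g,g)=q(1-\eps)M_g,
\]
which (BP3) forbids. The second inequality is minimality and the third is monotonicity. Only the first needs an estimate.

\begin{remark}
Avoiding the convergence lemmas also closes a gap. Lemma~A.1 of \citet{roy} asserts that $\int g_m^p-\int\tilde g_m^p\to0$ for nonnegative sequences that are bounded in $L^p$ and satisfy $g_m-\tilde g_m\to0$ pointwise. This fails for $g_m=\mathbf 1_{[m,m+1]}$ and $\tilde g_m=0$. The small function in our proof is $\min\{g,f_{\theta_m}\}$, which has the fixed majorant $g$.
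\end{remark}

\begin{remark}\label{rem:zero}
For $A=0$, Theorem~\ref{thm:main} holds because its assumptions are never met: (BP1) is incompatible with (BP4), as we show in Appendix~\ref{app:main}. One might try to weaken (BP4) by asking only that each integral in \eqref{eq:log} be finite. The theorem is then false, by Section~\ref{ex:counter}.
\end{remark}

The remaining results go beyond Theorem~\ref{thm:main} and are not used in its proof. They remove the unnecessary assumptions and give the case $A=0$ some content. We first record what the chain above yields under weaker hypotheses.

\begin{lemma}\label{lem:necessary}
Let $g$ belong to the model, and assume (BP2) and $\limsup_mM_{k_m}<\infty$. Let $\eps\in[0,1/2]$, and suppose that $\theta_m=T_s(G_{\eps,m})$ converges to a point of $\partial\Theta$ along an infinite set $N$ of indices. Then $\sup_{m\in N}\norm{f_{\theta_m}}<\infty$, and
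\begin{equation}\label{eq:necessary}
\limsup_{m\in N}J(\eps k_m+\eta f_{\theta_m},f_{\theta_m})\le q(1-\eps)M_g
\end{equation}
for every $\eta>0$. If $A>0$, this also holds for $\eta=0$.
\end{lemma}

The lemma suggests the following substitute for (BP3). The term $\eta f_{\theta_m}$ keeps the logarithm bounded above where $k_m$ is very small.
\begin{itemize}
\item[(BP3$'$)] We have $\limsup_mM_{k_m}<\infty$, and there is $\te\in(0,1/2]$ such that, for every $\eps\in[0,\te)$ and every boundary sequence $(\theta_m)$, some $\eta>0$ satisfies
\[
\liminf_{m\to\infty}J(\eps k_m+\eta f_{\theta_m},f_{\theta_m})>q(1-\eps)M_g.
\]
\end{itemize}

\begin{theorem}\label{thm:general}
Let $g$ belong to the model and assume (BP2). Suppose either that $A>0$ and (BP3) holds, or that $A\ge0$ and (BP3$'$) holds. Then the asymptotic breakdown point of the MSD functional is at least $\te$.
\end{theorem}

Explicit bounds follow for all $A\ge0$. Part (a) below is Corollary~3.4 of \citet{roy} without (BP1) and (BP4).

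\begin{corollary}\label{cor:explicit}
Let $g$ belong to the model, and assume (BP2) and $\limsup_mM_{k_m}\le C<\infty$.
\begin{itemize}
\item[(a)] The asymptotic breakdown point is at least $\min\{1/2,\eps'\}$, where $\eps'$ is the unique root in $(0,1)$ of $Cx^p/B+q(1-x)M_g=0$.
\item[(b)] If $M_{f_\theta}$ does not depend on $\theta$, the asymptotic breakdown point is at least $\min\{1/2,1/(1+\rho)\}$, where $\rho=(C/M_g)^{1/p}$.
\end{itemize}
\end{corollary}

\section{Examples and illustrations}\label{sec:examples}

\subsection{Normal location model}

Let $f_\theta$ be the $N(\theta,I_d)$ density, and let $g$ and all the $k_m$ belong to this family. Dominated convergence gives (BP2), and Corollary~\ref{cor:explicit}(b) applies with $\rho=1$. The breakdown point is therefore $1/2$ in every dimension, for all $A\ge0$ and $B>0$. For $A>0$ this is known \citep{ghosh2017,roy}. For $A=0$, the bound stated by \citet{roy} is $\min\{e^{-1/p},1-e^{-1/p}\}$.

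\subsection{Normal location and scale model}

Let $f_\theta$ be the $N(\mu,\sigma^2)$ density, with $\theta=(\mu,\sigma)\in\R\times(0,\infty)$, and let $g$ belong to this family. For $\alpha>0$, (BP4) fails because $M_{f_\theta}$ is proportional to $\sigma^{-\alpha}$. However, (BP2) holds on the whole boundary. If $\sigma\to0$, take $I=[\mu-\sqrt\sigma,\mu+\sqrt\sigma]$ and note that $\int\min\{g,f_\theta\}\le\int_Ig+\int_{I^c}f_\theta\to0$. Along every other boundary sequence $f_\theta\to0$ pointwise, and dominated convergence applies. Thus Corollary~\ref{cor:explicit}(a) covers implosion of the scale estimate as well as explosion, for any contamination bounded in $L^p$, without truncating the parameter space.

\subsection{A counterexample for $A=0$}\label{ex:counter}

Take $\alpha\in(0,1)$ and $\lambda=-1/(1-\alpha)$, so that $A=0$ and $p>1$. Let $f_\theta$ be the $N(\theta,1)$ density, let $g=f_0$, and let $v_m$ be the $N(m,1/p)$ density. Since $f_\theta^p/M_g$ is the $N(\theta,1/p)$ density, we have for $t>0$
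\begin{equation}\label{eq:normal}
J(tg,f_\theta)=M_g\Big[q(t)+\frac{\theta^2}{2}\Big],\qquad
J(tv_m,f_\theta)=M_g\Big[q(t)-c+\frac{p(\theta-m)^2}{2}\Big],
\end{equation}
where $c=(\ln p+1/p-1)/2>0$. Define the contaminating densities
\[
k_m=Z_m^{-1}\,v_m\exp\big(-e^{m^3}\mathbf 1_{[0,1]}\big).
\]
The normalizing constants satisfy $Z_m\le1$ and $Z_m\to1$. Hence (BP1), (BP2) and the $L^{p+\delta}$ bounds of (BP4) hold, and each integral in \eqref{eq:log} is finite. For $\eps>0$,
\[
J(\eps k_m,f_\theta)=J(\eps v_m,f_\theta)+M_g\ln Z_m+e^{m^3}\int_0^1f_\theta^p .
\]
This tends to infinity uniformly in $\theta$. Indeed, all three terms are bounded below, the first diverges uniformly on $|\theta|\ge2m$, and the third diverges uniformly on $|\theta|<2m$. Also $J(0,f_\theta)=\infty$. So (BP3) holds with $\te=1/2$.

Nevertheless, breakdown occurs whenever $1/(1+e^c)<\eps\le1/2$. For such $\eps$ we have $q(\eps)-c<q(1-\eps)$. Put $h_m=(1-\eps)g+\eps k_m$. For each $m$ the function $\ln(h_m/g)$ is bounded, so $J(h_m,f_\theta)$ is $M_g\theta^2/2$ plus a bounded continuous function of $\theta$, and a minimizer exists. For large $m$ we have $h_m\ge\eps v_m$, because $g\ge v_m$ on $[0,1]$ and $k_m\ge v_m$ elsewhere. Taking $\theta=m$ in \eqref{eq:normal} gives
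\[
\min_\theta J(h_m,f_\theta)\le M_g\,[q(\eps)-c].
\]
On the other hand, \eqref{eq:normal} and $\ln(1+x)\le\sqrt x$ give, for each fixed $R>0$,
\[
\inf_{|\theta|\le R}J(h_m,f_\theta)\ge M_g\,q(1-\eps)-\int\Big(\sup_{|\theta|\le R}f_\theta^p\Big)g^{-1/2}k_m^{1/2}.
\]
The integral tends to zero, since the $k_m$ are uniformly bounded and tend to zero pointwise, while the remaining factor is integrable. Thus the minimizers eventually leave $[-R,R]$, and the breakdown point is at most $1/(1+e^c)<\te$.

\section{Conclusion}\label{sec:conclusion}

For $A>0$, the breakdown bound of \citet{roy} rests on two facts. Adding mass to the data density cannot increase the objective $J$, and the true density has a negligible effect on $J$ near the boundary of the parameter space. Neither fact requires the contamination to separate from the model. For $A=0$ the second fact holds in a regularized form, which is enough for explicit bounds. Our results still assume a correctly specified model and contaminating densities bounded in $L^{1+\alpha}$. In particular, for continuous models and $\alpha>0$, they do not cover contamination that concentrates to a point mass.

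\appendix
\section{Proofs of the results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection*{Case $A>0$}

Suppose that $\eps<\te$ and that $\theta_m=T_s(G_{\eps,m})$ converges to a point of $\partial\Theta$ along an infinite set $N$ of indices. Limits are taken along $N$. Write
\[
h_m=(1-\eps)g+\eps k_m,\quad f_m=f_{\theta_m},\quad u_m=\min\{f_m,g\},\quad w_m=\max\{f_m,g,k_m\}.
\]

\paragraph{Step 1.} Since $g$ belongs to the model and $h_m\ge(1-\eps)g$,
\begin{equation}\label{eq:compare}
J(h_m,f_m)\le J(h_m,g)\le J((1-\eps)g,g)=q(1-\eps)M_g.
\end{equation}

\paragraph{Step 2.} Let $s=\min\{A,B\}\in(0,1]$. At every point,
\begin{equation}\label{eq:pointwise}
f_m^B\big[h_m^A-(\eps k_m)^A\big]\le 2\,u_m^s\,w_m^{p-s}.
\end{equation}
Indeed, both sides are homogeneous of degree $p$ in the values $(f_m,g,k_m)$, so we may assume $w_m=1$. Then $\eps k_m\le h_m\le1$ and $h_m-\eps k_m\le g$. The bracket is at most $g^A$ if $A\le1$, by subadditivity, and at most $2g$ if $1<A<2$, by the mean value theorem. The left side is therefore at most $2f_m^sg^s\le2u_m^s$.

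As $u_m\le g$, we have $\int u_m^p\le t^\alpha\int u_m+\int_{\{g>t\}}g^p$ for every $t>0$. So (BP2) gives $\norm{u_m}\to0$, while $\norm{w_m}$ is bounded by (BP4). By \eqref{eq:pointwise} and H\"older's inequality,
\begin{equation}\label{eq:holder}
J(\eps k_m,f_m)-J(h_m,f_m)\le\frac{2p}{AB}\,\norm{u_m}^s\,\norm{w_m}^{p-s}\longrightarrow0.
\end{equation}

\paragraph{Step 3.} Together, \eqref{eq:compare} and \eqref{eq:holder} give
\[
S(\eps k_m,f_{\theta_m})\le\frac{\eps^p}{B}M_{k_m}+q(1-\eps)M_g+o(1)\qquad(m\in N).
\]
For $m\notin N$, replace $\theta_m$ by the next term whose index is in $N$. The result is a boundary sequence that violates (BP3).

\subsubsection*{Case $A=0$}

Here (BP1) and (BP4) already yield a contradiction. By (BP1) at $\theta^g$, we have $\min\{g,k_m\}\to0$ in $L^1$. Along a subsequence, therefore, $k_m\to0$ almost everywhere on $\{g>0\}$, and Fatou's lemma gives $\int g^p(\ln k_m)^-\to\infty$. The positive parts stay bounded by (BP4), since
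\[
\int g^p(\ln k_m)^+\le\frac1\delta\int g^pk_m^\delta\le\frac1\delta\int\big(g^{p+\delta}+k_m^{p+\delta}\big).
\]
Hence $\int g^p\ln k_m\to-\infty$ along this subsequence, contrary to \eqref{eq:log} at $\theta=\theta^g$. \qed

\subsection{Proof of Lemma~\ref{lem:necessary}}

We keep the notation of Appendix~\ref{app:main}. The proofs of \eqref{eq:compare} and of $\norm{u_m}\to0$ apply unchanged for all $A\ge0$.

We have $J(h,f)=\int_{\{f>0\}}f^p\,q(h/f)$, with $q(0)=q(0+)\in(0,\infty]$, and $t\mapsto q(t^{1/p})$ is convex and decreasing. Jensen's inequality for the probability density $f^p/M_f$ therefore gives
\begin{equation}\label{eq:jensen}
J(h,f)\ge M_f\,q\big(\norm h/\norm f\big).
\end{equation}
The norms $\norm{h_m}$ are bounded. If $\norm{f_m}\to\infty$ along a subsequence, then \eqref{eq:jensen} would give $J(h_m,f_m)\to\infty$ along it, contrary to \eqref{eq:compare}. So $\norm{f_m}$ is bounded, and hence so is $\norm{w_m}$.

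If $A>0$, then \eqref{eq:holder} holds as before. With \eqref{eq:compare} it gives \eqref{eq:necessary} for $\eta=0$, and monotonicity gives it for $\eta>0$.

If $A=0$ and $\eta>0$, the inequality $\ln(1+x)\le\sqrt x$ gives, on $\{f_m>0\}$,
\[
f_m^p\ln\frac{h_m}{\eps k_m+\eta f_m}\le f_m^p\ln\Big(1+\frac{g}{\eta f_m}\Big)
\le\eta^{-1/2}f_m^{p-1}(f_mg)^{1/2}\le\eta^{-1/2}u_m^{1/2}w_m^{p-1/2}.
\]
By \eqref{eq:compare}, $J(h_m,f_m)$ is finite. Integrating and applying H\"older's inequality, we obtain
\[
J(\eps k_m+\eta f_m,f_m)-J(h_m,f_m)\le\eta^{-1/2}\norm{u_m}^{1/2}\norm{w_m}^{p-1/2}\longrightarrow0.
\]
Now \eqref{eq:necessary} follows from \eqref{eq:compare}. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Suppose that breakdown occurs at some $\eps<\te$, and complete the convergent subsequence to a boundary sequence as in Step~3 of Appendix~\ref{app:main}. In both cases $\limsup_mM_{k_m}<\infty$. This is part of (BP3$'$), and it follows from (BP3) at any positive level, because the right side of that strict inequality cannot be $+\infty$. So Lemma~\ref{lem:necessary} applies. In the first case, \eqref{eq:necessary} with $\eta=0$ contradicts (BP3). In the second, its validity for all $\eta>0$ contradicts (BP3$'$). \qed

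\subsection{Proof of Corollary~\ref{cor:explicit}}

Suppose that breakdown occurs at level $\eps$ along $N$, and apply Lemma~\ref{lem:necessary}. Put $D=\sup_{m\in N}\norm{f_{\theta_m}}<\infty$.

(a) Since $S\ge0$, we have $J(h,f)\ge-\norm h^p/B$. By \eqref{eq:necessary} and the triangle inequality,
\[
-(\eps C^{1/p}+\eta D)^p/B\le q(1-\eps)M_g\qquad\text{for all }\eta>0.
\]
Letting $\eta\to0$ gives $C\eps^p/B+q(1-\eps)M_g\ge0$. The function $x\mapsto Cx^p/B+q(1-x)M_g$ is continuous and strictly increasing on $[0,1)$, equals $-M_g/B$ at $0$, and is positive near $1$. It therefore has a unique root $\eps'$, and $\eps\ge\eps'$.

(b) Here $M_{f_{\theta_m}}=M_g$. By \eqref{eq:necessary}, \eqref{eq:jensen} and the triangle inequality, $q(\eps\rho+\eta)\le q(1-\eps)$ for all $\eta>0$. As $q$ is strictly decreasing, $\eps\rho\ge1-\eps$, that is, $\eps\ge1/(1+\rho)$. \qed

\end{document}
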